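# Exact Byzantine Fault-Tolerance in Stationary Decentralized Optimization: The Minimal Redundancy Is $(d+1)f$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents, up to $f$ of them Byzantine, must minimize the sum of the non-faulty agents' convex costs on $\mathbb R^d$. The $2f$-redundancy property is necessary for this task, and it suffices if agents disclose their entire costs. Iterative algorithms designed for this level of redundancy, such as projected consensus with comparative elimination, also require the fraction of faulty agents to be small relative to the conditioning of the costs. We show that no better filter removes this requirement.

Call an algorithm *stationary* if it repeats a fixed continuous update of a bounded state, uses one gradient or projection per agent per iteration, and must converge from every initial state. We prove that the minimal redundancy for stationary algorithms is exactly $(d+1)f$. The lower bound allows any finite number of state variables, messages of any dimension, and any convergence time. A memoryless projected consensus algorithm attains it, with no restriction on conditioning. We also determine the large undirected networks on which the threshold is attainable. For unrestricted randomized algorithms with redundancy $r$, we give upper and lower bounds on oracle complexity with matching exponent $\Theta(df/r)$.

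## I. Introduction

Consider $n$ agents, $\mathcal V=\{1,\dots,n\}$, that communicate over a synchronous network. Agent $i$ holds a convex differentiable cost $Q_i:\mathbb R^d\to\mathbb R$. An unknown set $\mathcal B$ of at most $f\ge1$ agents is Byzantine. Its members may collude and may send different, arbitrary messages to different neighbors. The remaining agents, $\mathcal H=\mathcal V\setminus\mathcal B$, want to find

$$x^*=\arg\min_{x\in\mathbb R^d}\sum_{i\in\mathcal H}Q_i(x),$$

which we assume to be unique. The problem originates with Su and Vaidya [2].

**Definition 1 (Exact fault-tolerance).** An iterative algorithm has *exact fault-tolerance* if the estimate of every non-faulty agent converges to $x^*$, whatever the faulty agents do.

**Definition 2 ($r$-redundancy).** The costs have *$r$-redundancy* if $x^*$ is the unique minimum point of $\sum_{i\in S}Q_i$ for every $S\subseteq\mathcal H$ with $|S|\ge n-r$.

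Gupta and Vaidya [3] showed that $2f$-redundancy is necessary. It is also sufficient for a server that receives complete descriptions of the costs and searches over subsets of agents. We therefore take $2f\le r<n$ throughout.

Let $\mathcal X_i=\arg\min Q_i$, and let $[y]_{\mathcal X}$ denote the Euclidean projection of $y$ onto $\mathcal X$. Applying Definition 2 to $\mathcal H$ and to $\mathcal H\setminus\{i\}$ gives $\nabla Q_i(x^*)=0$. Hence $r$-redundancy is equivalent to

$$\bigcap_{i\in S}\mathcal X_i=\{x^*\}\quad\text{for all }S\subseteq\mathcal H\text{ with }|S|\ge n-r. \tag{1}$$

Gupta, Doan and Vaidya [1] sought a simple decentralized algorithm that works at the minimal level $r=2f$. In their algorithm, each agent discards the $f$ received estimates farthest from its own, moves toward the others, and projects onto $\mathcal X_i$. They call the discarding step *comparative elimination* (CE). They prove exact fault-tolerance on a complete network, for costs with $\mu$-Lipschitz gradients and a $\lambda$-strongly convex non-faulty average, provided that

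$$\frac f{n-f}<\Big(\sqrt{1+\lambda/\mu}-1\Big)^2. \tag{2}$$

Condition (2) is strong. It already implies that the non-faulty sum stays strongly convex when any $2f$ agents are omitted. This raises the question of whether a better filter could succeed with $2f$-redundancy alone, and if not, how much redundancy such algorithms need. The case of incomplete networks is also left open in [1].

### A. Summary of contributions

We answer these questions for *stationary* algorithms (Definition 3). The class contains projected consensus with any continuous filter, and the CE filter with ties split fractionally. It also contains continuous time-invariant gradient, proximal and momentum methods on compact convex state spaces.

**Theorem** (*Informal*). Let $d\ge2$, and let the network be undirected with $n>\max\{2r,\,r+d\}$. A stationary algorithm with exact fault-tolerance for all $r$-redundant costs exists if and only if

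$$r\ge(d+1)f\quad\text{and the network is }(2f+1)\text{-connected}.$$

The key result is the necessity of $(d+1)f$ (Theorem 2). It holds under the assumptions of [1], even if the faulty agents merely run the algorithm on false costs. It also shows that, with only $2f$-redundancy, every stationary algorithm needs a restriction of the form $f/n=O_d(\lambda/\mu)$.

For sufficiency we introduce the *minimax CE filter* (Theorem 1). It needs no smoothness or strong convexity constants, and it also works on directed networks that satisfy a local condition.

Finally, giving up stationarity saves at most a logarithmic factor when $f$ is large. A randomized algorithm that makes polynomially many oracle calls needs $r=\Omega(df/\log n)$ whenever $f/\log n\to\infty$ and $n\ge 2r+d+1$ (Theorem 4).

### B. Related work

Later algorithms under $2f$-redundancy [4], [5] also restrict the fraction of faulty agents. Zhu et al. [6] study the algorithm of [1] for general convex constraints, with a sufficient condition that involves a regularity constant. Allouah et al. [7] prove that heterogeneity limits the tolerable fraction of faults, but their lower bound does not assume redundancy.

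The number $(d+1)f$ is familiar from Byzantine vector consensus [8]–[10]. There it arises because outputs are *required* to lie in the convex hull of the non-faulty inputs. Optimization imposes no such requirement, so those lower bounds do not apply here.

The closest positive results [11]–[13] build on vector consensus. On a large complete network, the redundancy assumed in [12], [13] works out to $(d+1)f$. Thus this level was already known to suffice in some settings, and our Lemma 1 uses the $df+1$ neighbor idea of [10]. The tightness example in [12] has $d=1$, where $(d+1)f=2f$. We know of no earlier proof that more than $2f$-redundancy is necessary for a general class of algorithms.

Liu and Vaidya [14] give network conditions for agents that exchange entire sets. The NP-hardness results for secure state reconstruction [15] and for unique decoding over finite fields [16] concern running time. Theorem 2 is unconditional and concerns whether convergence occurs at all.

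Our lower bound combines a fixed-point obstruction, in the spirit of Brockett [17], with a resisting oracle [18]. The connectivity arguments are the classical ones of [19], [20]. The upper bound in Theorem 4 uses the sampling lemma of Clarkson and of Gärtner and Welzl [21], [22].

## II. The Algorithm and Its Fault-Tolerance

The CE filter discards the estimates farthest from the agent's own estimate. Ideally it would discard those farthest from $x^*$, which is unknown. Our filter performs the elimination from the viewpoint of every possible solution, and then picks the point that is best in the worst case.

Let $\mathcal W$ be a closed ball known to contain $x^*$. After a change of coordinates, $\mathcal W$ is the unit ball.

> **Algorithm 1: Projected consensus with the minimax CE filter**
>
> Initial estimates $x_i^0$ are arbitrary. In iteration $t$, each non-faulty agent $i$ performs three steps.
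>
> **Step S1 (Exchange).** Send $x_i^t$ to all out-neighbors. Receive $m^t(i,j)$ from each in-neighbor $j$, replacing a missing message by $0$.
>
> **Step S2 (Minimax CE filter).** For $z\in\mathcal W$, discard the $f$ received vectors farthest from $z$ (all of them, if there are fewer than $f$). Let $R_i^t(z)$ be the largest distance from $z$ to a remaining vector or to $x_i^t$. Set
> $$G_i^t(y)=\max_{z\in\mathcal W}\big(\|y-z\|^2-R_i^t(z)^2\big),\qquad y_i^t=\arg\min_{y\in\mathbb R^d}G_i^t(y). \tag{3}$$
>
> **Step S3 (Projection).** Set $x_i^{t+1}=[y_i^t]_{\mathcal X_i}$.

**Remark.** The function $G_i^t(y)-\|y\|^2$ is a maximum of affine functions, so $y_i^t$ exists and is unique. It lies in $\mathcal W$, because projecting $y$ onto $\mathcal W$ does not increase $G_i^t$. As $G_i^t$ is jointly continuous in $y$ and the estimates, its unique minimum point over the compact set $\mathcal W$ depends continuously on the estimates. We do not claim that (3) can be solved in polynomial time when both $f$ and $d$ grow.

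### A. Fault-tolerance property

**Assumption 1 (Existence).** The minimum point $x^*$ exists, is unique, and lies in $\mathcal W$.

To state rates, let $\sigma_r\ge0$ be the largest number such that

$$\max_{j\in S}\operatorname{dist}(y,\mathcal X_j)\ge\sigma_r\|y-x^*\| \tag{4}$$

for all $y\in\mathcal W$ and all $S\subseteq\mathcal H$ with $|S|=n-r$. For $r$-redundant least-squares costs, $\sigma_r$ is always positive. Let

$$V^t=\max_{i\in\mathcal H}\|x_i^t-x^*\|^2 .$$

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) On a complete network, Algorithm 1 has exact fault-tolerance under $(d+1)f$-redundancy. Moreover, with $\sigma=\sigma_{(d+1)f}$,*

$$V^{t+1}\le\frac{V^t}{1+\big(\sqrt{1+\sigma^2}-1\big)^2},\qquad t\ge1. \tag{5}$$

*(b) On a directed network, suppose that every non-faulty agent $i$ has $x^*\in\mathcal X_i$ and at most $f$ faulty in-neighbors. Suppose also that every nonempty $U\subseteq\mathcal H$ with $\bigcap_{i\in U}\mathcal X_i\ne\{x^*\}$ contains an agent with at least $df+1$ in-neighbors in $\mathcal H\setminus U$. Then Algorithm 1 has exact fault-tolerance.*

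### B. Optimality among stationary algorithms

An *oracle call* by agent $i$ at $y$ returns

$$\mathcal O_i(y)=\big(Q_i(y),\ \nabla Q_i(y),\ \operatorname{prox}_{Q_i}(y),\ [y]_{\mathcal X_i}\big).$$

**Definition 3 (Stationary algorithm).** Agent $i$ has a state $s_i$ in a closed convex subset of a finite-dimensional space, and its estimate is a fixed function of $s_i$. In each iteration it sends its state to its out-neighbors, and it lists its own state and the received states in a vector $m_i$. It then picks $y_i\in\Phi_i(m_i)$ and moves to a state in $\Psi_i(m_i,y_i,\mathcal O_i(y_i))$. We require the following.

1. The maps $\Phi_i,\Psi_i$ do not depend on $t$. They are continuous functions or, more generally, upper semicontinuous set-valued maps with nonempty compact convex values.
2. There are nonempty compact convex sets of states $K_1,\dots,K_n$ with this property: if $\mathcal X_i\subseteq\mathcal W$ and every state listed in $m_i$ lies in its set $K_j$, then $\Psi_i(m_i,y,\mathcal O_i(y))\subseteq K_i$ for all $y$.

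Exact fault-tolerance is required from every initial state and for every choice that the maps allow.

The maps may differ between agents and may depend on the network and on all numerical parameters. Requirement 2 is automatic for compact state spaces. It also holds, with $K_i=\mathcal W$, for every projected consensus rule $x_i\leftarrow[y_i]_{\mathcal X_i}$. So Algorithm 1 is stationary. Set-valued maps are included to cover filters that sort, such as CE, when weight may be split among tied messages.

The lower bound holds even under the two further assumptions of [1].

**Assumption 2 (Smoothness).** Each $\nabla Q_i$, $i\in\mathcal H$, is $\mu$-Lipschitz.

**Assumption 3 (Strong convexity).** The function $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}Q_i$ is $\lambda$-strongly convex.

**Theorem 2.** *Let $d\ge2$, $\ 2f\le r<(d+1)f$, $\ n\ge r+d+1$ and $\mu>0$. There is $\lambda>0$, depending only on these parameters, with the following property. For every network and every stationary algorithm, there are $r$-redundant costs satisfying Assumptions 1–3, and an execution with at most $f$ faulty agents, in which no state ever changes and no non-faulty estimate equals $x^*$.*

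*If $r\le(d+1-\varepsilon)f$ for some $\varepsilon>0$, and $n\ge(d+1)(f+1)$, then one can take $\lambda=c\mu f/n$, where $c>0$ depends only on $d$ and $\varepsilon$.*

Theorem 2 already applies to $2f$-redundancy with $n=6$, $f=1$ and $d=2$, the parameters of the experiment in [1].

For projected consensus, the frozen estimates satisfy $x_i\in\mathcal X_i$, so they are a permitted initialization in [1]. Also, a fixed point of $x_i\leftarrow[x_i+\eta v_i]_{\mathcal X_i}$ for one $\eta>0$ is a fixed point for every $\eta>0$. Diminishing step sizes therefore do not help such rules.

**Theorem 3.** *Let $d\ge2$, and let the network be undirected with $n>\max\{2r,\,r+d\}$. Some stationary algorithm has exact fault-tolerance for all $r$-redundant costs satisfying Assumption 1 if and only if $r\ge(d+1)f$ and the network is $(2f+1)$-connected.*

### C. Algorithms that are not stationary

An algorithm with a clock or with random bits can avoid Theorem 2 by trying subsets of agents in turn. The next theorem quantifies the price.

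**Theorem 4.** *Consider arbitrary randomized algorithms on a complete network that access the costs through oracle calls.*

*(a) Let $n\ge2r+d+1$, $\ g=\lceil2(r+1)/(d+1)\rceil$ and $k=\lfloor f/g\rfloor\ge1$. Suppose that each agent makes at most $q$ calls. Then there are $r$-redundant costs satisfying Assumptions 1 and 2, with $\mu=1$ and $\sigma_r\ge2^{-O(d)}$, and a faulty behavior, such that*

$$\Pr\Big[\text{some non-faulty output is within }\tfrac1{2\sqrt d}\text{ of }x^*\Big]\le n(q+1)2^{-k}.$$

*(b) Let $r\ge3f+4d$, let Assumption 1 and $r$-redundancy hold, and let a number $\sigma\in(0,\sigma_r]$ be known. For $\varepsilon\in(0,1)$, all non-faulty agents can come within $\varepsilon$ of $x^*$, with probability at least $2/3$, using $2^{O(df/r)}\operatorname{poly}(n,d,\log\frac1{\sigma\varepsilon})$ calls.*

When both parts apply, $k\ge df/(3r)-1$. The two exponents then agree up to a constant factor.

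## III. Proof of Theorem 1

**Part I: One iteration.** Fix $i\in\mathcal H$ and $t$. We drop the superscript $t$ and write $x_i^+=x_i^{t+1}$. Call a point $c$ *safe* if $G_i(c)\le0$. By the definition of $R_i$, the point $x_i$ is safe.

At most $f$ received vectors are farther than $\sqrt V$ from $x^*$, so $R_i(x^*)^2\le V$. Taking $z=x^*$ in (3) gives $\|y_i-x^*\|^2\le V+G_i(y_i)$. Strong convexity gives $G_i(y_i)\le G_i(c)-\|c-y_i\|^2$. Hence

$$\|y_i-x^*\|^2\le V-\|c-y_i\|^2\quad\text{for every safe }c. \tag{6}$$

As $x^*\in\mathcal X_i$, the projection in Step S3 satisfies

$$\|x_i^+-x^*\|^2\le\|y_i-x^*\|^2-\|x_i^+-y_i\|^2. \tag{7}$$

**Lemma 1.** *Let $T$ be a set of $df+1$ non-faulty agents, each of which is $i$ or an in-neighbor of $i$. Then $C_T=\operatorname{conv}\{x_j:j\in T\}$ contains a safe point.*

*Proof.* If $i\in T$, take $x_i$. Otherwise, consider $C_T$ together with the sets

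$$D_F=\operatorname{conv}\big(\{x_i\}\cup\{x_j:j\in T\setminus F\}\big),\qquad F\subseteq T,\ |F|=f.$$

All the sets $D_F$ contain $x_i$. Any $d$ of them omit at most $df$ members of $T$ in total, so they share some $x_j$ with $C_T$. Thus any $d+1$ or fewer sets of the family intersect. By Helly's theorem, the whole family has a common point $c$.

Given $z\in\mathcal W$, let $F$ consist of the $f$ members of $T$ whose estimates are farthest from $z$. Then $D_F$ lies in the ball of radius $R_i(z)$ about $z$. So $\|c-z\|\le R_i(z)$ for all $z\in\mathcal W$, and $c$ is safe. ∎

Combining (6), (7) and Lemma 1, we get

$$\|x_i^+-x^*\|^2\le V-\|x_i-y_i\|^2-\|x_i^+-y_i\|^2, \tag{8}$$

$$\|x_i^+-x^*\|^2\le V-\operatorname{dist}(y_i,C_T)^2. \tag{9}$$

**Part II: Convergence.** We prove (b). By (8), $V^t$ decreases to a limit $V^\infty$. Suppose that $V^\infty>0$.

The non-faulty vectors $x_i^t,y_i^t$ are bounded. A diagonal argument gives times $t_\ell\to\infty$ such that, for every $s\ge0$ and $i\in\mathcal H$, the vectors $x_i^{t_\ell+s},y_i^{t_\ell+s}$ converge to limits $\bar x_i^s,\bar y_i^s$. These limits satisfy $\bar x_i^s\in\mathcal X_i$, and they satisfy (8) and (9) with $V=V^\infty$. Each set

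$$A_s=\{i\in\mathcal H:\|\bar x_i^s-x^*\|^2=V^\infty\}$$

is nonempty.

Let $i\in A_{s+1}$. By (8), $\bar x_i^{s+1}=\bar y_i^s=\bar x_i^s$, so $i\in A_s$. By (9), $\bar x_i^s$ lies in the convex hull of the limit estimates of any $df+1$ non-faulty in-neighbors of $i$. But $\bar x_i^s$ is an extreme point of a ball that contains all those estimates, so it equals one of them. Hence at most $df$ non-faulty in-neighbors $j$ of $i$ have $\bar x_j^s\ne\bar x_i^s$.

The sets $A_s$ are nested, so $A_s=A_{s+1}$ for some $s$. Pick $i\in A_s$, and let $U=\{j\in\mathcal H:\bar x_j^s=\bar x_i^s\}$. Then $U\subseteq A_{s+1}$, so each agent of $U$ has at most $df$ in-neighbors in $\mathcal H\setminus U$. Yet $\bigcap_{j\in U}\mathcal X_j$ contains $\bar x_i^s\ne x^*$. This contradicts the hypothesis and proves (b).

**Final step: The complete network.** By (1), a set $U$ as in (b) has at most $n-(d+1)f-1$ members. Thus $|\mathcal H\setminus U|\ge df+1$, and (b) applies.

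It remains to prove (5). Let $t\ge1$, so that $x_j\in\mathcal X_j$ for $j\in\mathcal H$. Put $a=\|y_i-x^*\|$ and $b=\sqrt{V-a^2}$. By (4), fewer than $n-(d+1)f$ non-faulty agents have $\|x_j-y_i\|<\sigma a$. So there is a set $T$ of $df+1$ non-faulty agents $j$ with

$$2\langle x_j-y_i,\,x^*-y_i\rangle=\|x_j-y_i\|^2+a^2-\|x_j-x^*\|^2\ge\sigma^2a^2-b^2 .$$

The same lower bound holds with $x_j$ replaced by the safe point $c\in C_T$. By (6), $\|c-y_i\|\le b$. Hence $2ab\ge\sigma^2a^2-b^2$, that is, $b\ge(\sqrt{1+\sigma^2}-1)a$. Since $a^2+b^2=V$ and $\|x_i^+-x^*\|\le a$, we obtain (5). ∎

## IV. Proof of Theorem 2

We first run the algorithm on decoy costs that have no common minimum point. A fixed-point theorem yields a state that never changes. In that state, each agent has learned only one point of its minimum set and one half-space containing that set. We design the decoys so that this information is always consistent with a valid instance.

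**Part I: The decoy sets.** Let $\Delta\subseteq\mathcal W$ be the simplex whose vertices $v_0,\dots,v_d$ are $0$ and the standard basis vectors. Its diameter is $\sqrt2$. Define $\alpha_1=1/(4d)$, $\ \alpha_{\ell+1}=\alpha_\ell^2/(2d)$, and

$$Y_\ell=\operatorname{conv}\big\{(1-\alpha_\ell)v_a+\alpha_\ell v_b:\ 0\le a<b\le d\big\}.$$

Each $Y_\ell$ meets every edge of $\Delta$. Nevertheless, few of these sets can share a point.

**Lemma 2.** *No point belongs to more than $d$ of the sets $Y_1,Y_2,\dots$.*

*Proof.* Let $\xi_0,\dots,\xi_d$ be the barycentric coordinates of a point of $Y_\ell$, and write $\alpha=\alpha_\ell$. For each index $j$,

$$\alpha\,\xi_j\le\alpha^2+\sum_{j'>j}\xi_{j'}. \tag{10}$$

It suffices to check (10) at a generator $(1-\alpha)v_a+\alpha v_b$. For $j=a$ it reads $\alpha(1-\alpha)\le\alpha^2+\alpha$. For $j=b$ it reads $\alpha^2\le\alpha^2$. For any other $j$, the left side is zero.

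The largest coordinate is at least $1/(d+1)>2\alpha_1$. Let $j$ be the last index with $\xi_j>2\alpha$. By (10), the later coordinates sum to more than $\alpha^2$. There are at most $d$ of them, and none exceeds $2\alpha$. So one of them lies in

$$I_\ell=(\alpha_\ell^2/d,\ 2\alpha_\ell]=(2\alpha_{\ell+1},\ 2\alpha_\ell].$$

The intervals $I_\ell$ are disjoint, and the largest coordinate lies in none of them. The other $d$ coordinates can occupy at most $d$ intervals. ∎

Set $g=1$ for the first claim of the theorem, and $g=\lceil\varepsilon f/d\rceil$ for the second. Let

$$N=r+dg+1,\qquad L=\lceil N/g\rceil .$$

In both cases,

$$N\le n\qquad\text{and}\qquad N\le(d+1)f+d. \tag{11}$$

In the second case we also have $L\le\lceil d(2d+1)/\varepsilon\rceil$. It therefore suffices to obtain $\lambda=c\mu f/n$ with $c$ depending only on $d$ and $L$.

Call agents $1,\dots,N$ *active*. Assign to each active agent $i$ a set $Z_i\in\{Y_1,\dots,Y_L\}$, using no set more than $g$ times. For every other agent let $Z_i=\Delta$. The decoy cost of agent $i$ is $\frac\mu2\operatorname{dist}(\cdot,Z_i)^2$.

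For any nonempty closed convex set $Z$, the cost $\frac\mu2\operatorname{dist}(\cdot,Z)^2$ is convex, has a $\mu$-Lipschitz gradient, and has minimum set $Z$. With $p=[y]_Z$, its oracle returns

$$\Big(\tfrac\mu2\|y-p\|^2,\ \ \mu(y-p),\ \ \tfrac{y+\mu p}{1+\mu},\ \ p\Big). \tag{12}$$

This answer is continuous in $y$, and it depends on $Z$ only through $p$.

**Part II: A frozen state.** Let all $n$ agents follow the algorithm with their decoy costs. Put $K=\prod_iK_i$, and let $m_i(s)$ be the vector that agent $i$ forms when the joint state is $s$. Choose a closed ball $D\subset\mathbb R^d$ that contains $\Phi_i(m_i(s))$ for all $i$ and all $s\in K$. Such a ball exists by upper semicontinuity and compactness.

By Definition 3 and (12), the map

$$(s,y)\ \longmapsto\ \prod_i\Psi_i\big(m_i(s),y_i,\mathcal O_i(y_i)\big)\times\prod_i\Phi_i\big(m_i(s)\big)$$

is upper semicontinuous on $K\times D^n$, and its values are nonempty compact convex subsets of $K\times D^n$. By Kakutani's theorem it has a fixed point $(s,y)$. That is,

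$$y_i\in\Phi_i(m_i(s)),\qquad s_i\in\Psi_i\big(m_i(s),y_i,\mathcal O_i(y_i)\big)\qquad\text{for all }i. \tag{13}$$

Let $p_i=[y_i]_{Z_i}$ and $h_i(z)=\langle y_i-p_i,\,z-p_i\rangle$. The affine function $h_i$ is nonpositive on $Z_i$.

**Part III: Other costs with the same frozen state.** Say that an active agent $i$ *excludes* a vertex $v$ if $h_i(v)>0$. An agent cannot exclude two vertices, since $h_i$ would then be positive on a whole edge, and $Z_i$ meets that edge.

By (11), $N<(d+1)(f+1)$. So some vertex $v$ is excluded by at most $f$ agents. Declare these agents faulty. They keep their decoy costs and follow the algorithm.

Let $i$ be active and non-faulty. Then $h_i\le0$ at $v$ and on $Z_i$. On each edge leaving $v$, the set $Z_i$ has a point at least a fraction $\alpha_L$ of the way along that edge. Hence $h_i\le0$ on the corner

$$C=v+\alpha_L(\Delta-v).$$

For a point $z\in C$, to be chosen below, give agent $i$ the true cost

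$$Q_i=\tfrac\mu2\operatorname{dist}(\cdot,\mathcal X_i)^2,\qquad\mathcal X_i=\operatorname{conv}\{p_i,z\}.$$

Inactive agents keep their decoy costs. All non-faulty costs are nonnegative and vanish at $z$.

Since $h_i(p_i)=0$ and $h_i(z)\le0$, the function $h_i$ is nonpositive on $\mathcal X_i$. Therefore $[y_i]_{\mathcal X_i}=p_i$. By (12), no oracle answer in (13) has changed. So for every $z\in C$, there is an execution with the true costs that stays in state $s$ forever.

**Final step: Choosing $z$.** Any $dg+1$ active agents use at least $d+1$ different sets $Y_\ell$. By Lemma 2 and compactness, there is $\delta=\delta(d,L)>0$ such that

$$\text{any }dg+1\text{ active agents include }i,j\text{ with }\|p_i-p_j\|\ge\delta. \tag{14}$$

At least $N-f\ge f+dg+1$ active agents are non-faulty. Applying (14) repeatedly, we find more than $f/2$ disjoint pairs $\{i,j\}$ of them with $\|p_i-p_j\|\ge\delta$.

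As $d\ge2$, there is $\delta'=\delta'(d,L)>0$ such that the $\delta'$-neighborhood of any line covers at most a quarter of the volume of $C$. Call a pair *good* if $z$ is at distance at least $\delta'$ from the line through $p_i$ and $p_j$.

Draw $z$ uniformly from $C$. By Markov's inequality, at least half of the pairs are good with probability at least $1/2$. With probability one, $z$ lies on no line through two distinct points $p_i,p_j$, and $z$ differs from all $n$ estimates in state $s$. Fix a point $z$ with all these properties.

*Redundancy.* Any $n-r$ non-faulty agents include at least $N-r=dg+1$ active agents. By (14), two of them have $p_i\ne p_j$. Their segments are not collinear, so $\mathcal X_i\cap\mathcal X_j=\{z\}$. This proves (1) and Assumption 1, with $x^*=z$.

*Strong convexity.* For a non-faulty active agent $i$, let $\Lambda_i$ be the line containing $\mathcal X_i$, with unit direction $u_i$. Then

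$$\operatorname{dist}(x,\mathcal X_i)^2=\operatorname{dist}(x,\Lambda_i)^2+\operatorname{dist}([x]_{\Lambda_i},\mathcal X_i)^2 .$$

So $Q_i$ is the sum of a convex function and a quadratic with Hessian $\mu(I-u_iu_i^T)$. Let $\{i,j\}$ be a good pair, and let $\theta$ be the angle between $u_i$ and $u_j$. Computing the area of the triangle $p_ip_jz$ in two ways gives $\sin\theta\ge\delta\delta'/2$. Therefore

$$2I-u_iu_i^T-u_ju_j^T\ \succeq\ (1-|\cos\theta|)\,I\ \succeq\ \tfrac12\sin^2\theta\;I\ \succeq\ \tfrac18(\delta\delta')^2I .$$

There are at least $f/4$ disjoint good pairs, and $|\mathcal H|\le n$. So Assumption 3 holds with $\lambda=c\mu f/n$ and $c=(\delta\delta')^2/32$. Assumption 2 holds by construction.

The state never changes, and no estimate equals $x^*=z$. ∎

## V. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

**Part I: Necessity.** Theorem 2 shows that $r\ge(d+1)f$ is necessary.

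Suppose that removing at most $2f$ agents disconnects the network. Partition these agents into sets $F_0,F_1$ of size at most $f$, and let $U$ be the smallest remaining component. Then $|U|\le n/2<n-r$. Fix distinct points $z_0,z_1\in\mathcal W$.

Run the algorithm on an auxiliary system with one copy of $U$ and two copies, numbered $0$ and $1$, of $\mathcal V\setminus U$. Agents in $U$ have cost $0$, and agents in copy $a$ have cost $\frac12\|x-z_a\|^2$. Agents in $U$ send to both copies. They hear the members of $F_0$ from copy $0$ and the members of $F_1$ from copy $1$.

For each $a$, the restriction to $U$ and copy $a$ is an execution of the real system in which $F_{1-a}$ is faulty. Its costs are $r$-redundant with $x^*=z_a$, because any $n-r$ agents include one outside $U$. The estimates in $U$ cannot converge to both $z_0$ and $z_1$.

**Part II: Sufficiency.** For each ordered pair $j\ne i$, Menger's theorem gives $2f+1$ internally disjoint paths from $j$ to $i$. Place a chain of $n$ registers along each path, with the surplus registers held by $i$. In each iteration, the first register copies the estimate of $j$, and every other register copies its predecessor. Agent $i$ also delays its own estimate through $n$ registers.

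Agent $i$ applies Steps S2 and S3 to its delayed estimate. As the message from $j$, it uses the coordinate-wise median of the last registers of the $2f+1$ chains from $j$.

If $i,j\in\mathcal H$ and $t\ge n$, at least $f+1$ of these registers equal $x_j^{t-n}$, and so does their median. Each residue class of $t$ modulo $n+1$ is thus an execution of Algorithm 1 on the complete network. Each converges by Theorem 1(a).

All updates are continuous. Requirement 2 of Definition 3 holds with $K_i$ a product of copies of $\mathcal W$. ∎

### B. Proof of Theorem 4

**Part I: Lower bound.** Let $\rho=\lfloor d/2\rfloor$. The hypotheses give $(\rho+1)g>r$ and $2\rho g\le n$. Since $r\ge2f$, we have $1\le k<(d+1)/4$, so $\rho\ge2$ and $k\le\rho$. Form $2\rho$ groups of $g$ agents each, and give all other agents cost $0$.

For each $k$-element set $A\subseteq\{1,\dots,2\rho\}$, let $z_A=\mathbf 1_A/\sqrt d\in\mathcal W$. Put $M=\binom\rho k$. Let $P_j$ be the convex hull of all averages of $M+1$ distinct points $z_A$ with $j\notin A$. It is nonempty because $\binom{2\rho-1}k>M$. Each such average has more than $\rho$ positive coordinates, and each of these is at least $1/((M+1)\sqrt d)$.

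In the *reference run*, group $j$ has cost $\frac12\operatorname{dist}(\cdot,P_j)^2$. In *instance $A$*, the $kg\le f$ agents in groups $j\in A$ are faulty, and they follow the algorithm with these same costs. For $j\notin A$, the set $P_j$ is replaced by $P_j^A=\operatorname{conv}(P_j\cup\{z_A\})$. Coordinate $j$ vanishes on $P_j^A$.

We first check that instance $A$ is valid. A set $S$ of $n-r$ non-faulty agents misses at most $\rho$ whole groups, so it meets a set $J$ of $\rho$ groups. Suppose that $x$ is within $\gamma$ of the minimum set of every agent in $S$. Fix $j\in J$, and write

$$x'=[x]_{P_j^A}=(1-\beta)z_A+\beta u,\qquad u\in P_j,\ \beta\in[0,1].$$

Every coordinate of $x'$ in $J$ is at most $2\gamma$. The support of every generator of $P_j$ meets $J$, so the coordinates of $u$ in $J$ sum to at least $1/((M+1)\sqrt d)$. Hence $\beta\le d^{3/2}(M+1)\gamma$, and

$$\|x-z_A\|\le\gamma+2\beta\le2^{O(d)}\gamma .$$

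This gives $r$-redundancy with $x^*=z_A$, and the claimed bound on $\sigma_r$.

In the reference run, consider a call at $y$ by an agent of group $j$, and let $p=[y]_{P_j}$. Say that the call *exposes* $A$ if $j\notin A$ and $\langle y-p,\,z_A-p\rangle>0$. A call exposes at most $M$ sets, since otherwise an average of $M+1$ exposed points would be a point $u\in P_j$ with $\langle y-p,u-p\rangle>0$.

If no call exposes $A$, then the run on instance $A$ with the same random bits coincides with the reference run. Also, each output is within $1/(2\sqrt d)$ of at most one point $z_A$. For uniformly random $A$, the probability in the theorem is therefore at most

$$\frac{nqM+n}{\binom{2\rho}k}\le n(q+1)2^{-k}.$$

Some fixed $A$ satisfies this bound.

**Part II: Upper bound.** Let $\delta=\sigma\varepsilon/2$ and $\theta=2d/(r-2f+1)\le1/2$. For $j\in\mathcal H$, let $E_j=\{x:\operatorname{dist}(x,\mathcal X_j)\le\delta\}$. For $S\subseteq\mathcal H$, let $w(S)$ be the point of least norm in $\bigcap_{j\in S}E_j$. It lies in $\mathcal W$, since $x^*$ is feasible.

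Each agent repeats the following trial on its own.

1. Sample $S\subseteq\mathcal V$ by including each agent independently with probability $\theta$.
2. Query the agents of $S$ to compute a point $y\in\mathcal W$ which, if $S\subseteq\mathcal H$, is within $\delta$ of $w(S)$.
3. Accept $y$ if at least $n-r+f$ agents report $\operatorname{dist}(y,\mathcal X_j)\le2\delta$.

In step 2, projections supply separating hyperplanes, the feasible set contains a ball of radius $\delta$ about $x^*$, and the squared norm is strongly convex. So the ellipsoid method [23], followed by projection onto $\mathcal W$, does this within a fixed budget of $\operatorname{poly}(n,d,\log\frac1\delta)$ calls.

An accepted point is confirmed by at least $n-r$ non-faulty agents. By (4), it is within $2\delta/\sigma=\varepsilon$ of $x^*$.

The event $S\subseteq\mathcal H$ has probability at least $(1-\theta)^f\ge4^{-\theta f}\ge4^{-6df/r}$. Condition on it. Call $j\in S$ *essential* if $w(S\setminus\{j\})\ne w(S)$. Apply Helly's theorem to the sets $E_j$, $j\in S$, and the open ball of radius $\|w(S)\|$ about $0$. It shows that some subset of $S$ with at most $d$ members has the same point $w$. Every essential agent belongs to that subset.

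An agent $j\in\mathcal H\setminus S$ has $w(S)\notin E_j$ exactly when $j$ is essential in $S\cup\{j\}$. So the expected number of such agents is $(1-\theta)/\theta$ times the expected number of essential agents. This is at most $d/\theta=(r-2f+1)/2$.

By Markov's inequality, with probability at least $1/2$ there are at most $r-2f$ such agents. Then at least $n-r+f$ non-faulty agents confirm $y$, and the trial accepts. Hence $O(4^{6df/r}\log n)$ trials per agent suffice. ∎

## VI. Summary

With $2f$-redundancy the solution is identifiable, but for $d\ge2$ no stationary algorithm is guaranteed to reach it. The minimal redundancy for such algorithms is exactly $(d+1)f$. Projected consensus with the minimax CE filter attains this level without any restriction on conditioning, and relaying extends it to every $(2f+1)$-connected network. Algorithms outside the stationary class can use less redundancy, at a cost exponential in $df/r$.

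We have not determined the exact threshold when $n\le r+d$, or an exact condition for directed networks. It also remains open whether a filter computable in polynomial time attains $(d+1)f$.

## References

[1] N. Gupta, T. T. Doan and N. H. Vaidya, "Byzantine fault-tolerance in decentralized optimization under minimal redundancy," arXiv:2009.14763, 2020.

[2] L. Su and N. H. Vaidya, "Fault-tolerant multi-agent optimization: optimal iterative distributed algorithms," *PODC*, 2016.

[3] N. Gupta and N. H. Vaidya, "Resilience in collaborative optimization: redundant and independent cost functions," arXiv:2003.09675, 2020.

[4] N. Gupta and N. H. Vaidya, "Byzantine fault-tolerance in peer-to-peer distributed gradient-descent," arXiv:2101.12316, 2021.

[5] N. Gupta, T. T. Doan and N. H. Vaidya, "Byzantine fault-tolerance in federated local SGD under 2f-redundancy," arXiv:2108.11769, 2021.

[6] J. Zhu, Y. Lin, A. Velasquez and J. Liu, "Resilient constrained consensus over complete graphs via feasibility redundancy," arXiv:2203.14123, 2022.

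[7] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot and G. Rizk, "Robust distributed learning: tight error bounds and breakdown point under data heterogeneity," *NeurIPS*, 2023.

[8] N. H. Vaidya and V. K. Garg, "Byzantine vector consensus in complete graphs," *PODC*, 2013.

[9] H. Mendes and M. Herlihy, "Multidimensional approximate agreement in Byzantine asynchronous systems," *STOC*, 2013.

[10] N. H. Vaidya, "Iterative Byzantine vector consensus in incomplete graphs," *ICDCN*, 2014.

[11] X. Wang, S. Mou and S. Sundaram, "Resilience for distributed consensus with constraints," arXiv:2206.05662, 2022.

[12] J. Zhu, Y. Lin, A. Velasquez and J. Liu, "Resilient distributed optimization," arXiv:2209.13095, 2022.

[13] J. Zhu, A. Velasquez and J. Liu, "A resilient distributed algorithm for solving linear equations," arXiv:2304.00373, 2023.

[14] S. Liu and N. H. Vaidya, "Byzantine fault-tolerant distributed set intersection with redundancy," arXiv:2402.08809, 2024.

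[15] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827, 2021.

[16] S. Kudria and J. Luo, "Hardness of unique shortest vectors and bounded distance decoding," arXiv:2611.09497, 2026.

[17] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] D. Dolev, "The Byzantine generals strike again," *Journal of Algorithms*, vol. 3, 1982.

[20] M. J. Fischer, N. A. Lynch and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, 1986.

[21] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, 1995.

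[22] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete & Computational Geometry*, vol. 25, 2001.

[23] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
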